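# A Depth Hierarchy for Hierarchical Averaging SGD: Global Reductions Cannot Replace Local Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical averaging SGD (*Hier-AVG*) was introduced to save expensive global reductions by spending cheap local ones. We ask whether the local reductions would still be useful if communication were free, and show that they would. For every $D$ we construct a smooth non-convex objective, with the same isotropic Gaussian gradient noise on all learners, on which the number of averaging levels determines the attainable loss. A periodic scheme with $m\le D$ levels reaches excess loss $(D-m+0.1)\eta$ with a number of samples independent of the dimension, where $\eta>0$ depends only on $D$. No scheme with $m$ levels gets below $(D-m-0.1)\eta$ without a number of steps or learners exponential in the dimension. The lower bound allows the tree, the averaging times, the batch sizes and the step sizes (up to $1/L$) to be chosen adaptively. In particular, *Hier-AVG* can be exponentially faster than every tuning of local SGD, including fully synchronous SGD.

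## 1 Introduction

Synchronous parallel SGD averages all learners after every step, which is costly on large platforms. *K-AVG*, or local SGD, averages only every $K$ steps (Zhou and Cong, 2018; Stich, 2019). The *Hier-AVG* algorithm of Zhou and Cong (2019) adds a second level: groups of $S$ learners average every $K_1$ steps, and all $P$ learners average every $K_2$ steps. Similar schemes were studied by Lin et al. (2020), Liu et al. (2020) and Castiglia et al. (2021), and deeper trees by Wang et al. (2022) and Azimi-Abarghouyi and Fischione (2025).

In this theory, a hierarchy is an economical approximation to frequent global averaging. The bounds of Zhou and Cong (2019) improve as $K_1$ decreases and as $S$ increases. Wang et al. (2022) obtain a "sandwich behavior": their bound for a hierarchy lies between the bounds for local SGD at its shortest and longest periods. Azimi-Abarghouyi et al. (2026) accordingly treat depth as something to be matched to the network. These results suggest that nobody would use a hierarchy if global reductions were free.

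Yet Table 1 of Zhou and Cong (2019) reports slightly higher test accuracy for *Hier-AVG* than for *K-AVG* with a *tuned* period. This raises the question of the present paper. Can a hierarchy reach solutions that no flat scheme reaches? If so, does each further level add power?

Our contributions are the following.

1. In section 3.2, we find a constraint that every schedule with $m$ levels obeys. If it keeps the noise on its learners bounded, it must remove nearly all of that noise for a certain fraction of the time. The fraction decays with exponent $m$, and this exponent is exact.
2. In sections 3.3 and 3.4, we construct one objective on which the best attainable loss strictly decreases with the depth, and prove matching upper and lower bounds on that loss at every depth.
3. In section 3.5, we deduce that *Hier-AVG* can be exponentially faster than all versions of *K-AVG*. Its performance on a given problem need not be monotone in $K_1$ or $S$, and need not be sandwiched.

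Several earlier ideas lie behind the construction. Gradient noise can smooth a loss (Kleinberg et al., 2018), and so can disagreement between learners (Zhu et al., 2023). Noise in stiff directions can drive slow motion along a valley (Blanc et al., 2020), and local steps strengthen this motion (Gu et al., 2023). These works do not compare hierarchies of different depths. The lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022) for local SGD are polynomial and concern convex problems. Closest in form is Ozgul et al. (2026), who separate decaying from small constant step sizes exponentially. Our lower bound holds against adaptive step size and batch size schedules. To our knowledge, no separation between averaging depths under free communication was known, even between depths one and two.

## 2 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm and $\langle a\rangle=\sqrt{1+\|a\|^2}$. The average over a set $G$ of learners is $\operatorname{avg}_G$. The main parameters are:

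- $m$, the number of levels of averaging, called the *depth*;
- $P_t$, $\gamma_t$ and $B_t$, the number of learners, the step size and the batch size at step $t$;
- $w_t^i$, the parameter of learner $i$ just before step $t$;
- $s_t=\gamma_t^2/B_t$, the amount of noise injected at step $t$;
- $\Gamma(I)=\sum_{t\in I}\gamma_t$ and $\mu(I)=\sum_{t\in I}s_t$, for a set $I$ of steps.

We minimize a function $F$ on $\mathbb R^{3d+1}$ under the following assumptions.

**Assumption 1.** $F$ attains its minimum $F^*$, and the Lipschitz constant $L$ of $\nabla F$ lies in $[1/2,1]$.

**Assumption 2.** A stochastic gradient at $w$ equals $\nabla F(w)+\xi$ with $\xi\sim N(0,I/d)$, independently for each sample.

The noise variance is thus at most $4$ in every dimension, and Assumptions 1–4 of Zhou and Cong (2019) hold. We allow all step sizes in $(0,2]$, which includes their range $L\gamma\le1$. Hence
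$$s_t\le 2\gamma_t\le 4. \tag{2.1}$$

## 3 Main Results

### 3.1 Averaging Schemes of Depth $m$

A *tree of depth $m$* is a sequence of partitions $\Pi_0,\dots,\Pi_m$ of the learners, each refining the next. Here $\Pi_0$ consists of singletons and $\Pi_m$ has one block. The blocks of $\Pi_\ell$ are the *groups of level $\ell$*. Groups may have unequal sizes. Partitions may repeat, so depth $m$ includes all smaller depths.

**Algorithm 1 (a scheme of depth $m$).** Choose a tree and start all learners at $w_0$. For $t=0,1,\dots$:

1. Choose $\gamma_t\in(0,2]$ and $B_t\ge1$.
2. Each learner updates $w^i\leftarrow w^i-\gamma_t(\nabla F(w^i)+\xi_t^i)$, where $\xi^i_t$ is the mean of $B_t$ fresh noise samples.
3. Choose any collection of disjoint groups and average within each. We call these the reductions *at time $t+1$*.
4. If the group of level $m$ was averaged (a *global* reduction), the number of learners and the tree may be changed. New learners start at the global average.

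Every choice may be randomized and may depend on $F$ and on the whole past. A *round* is the stretch between two global reductions, and time $0$ counts as a global reduction.

Our upper bounds use only the **$n$-ary scheme of depth $m$**. It has $\gamma_t=B_t=1$, and $P$ is a multiple of $n^{m-1}$. For $\ell<m$, its groups of level $\ell$ have size $n^\ell$ and average every $n^\ell$ steps. A global reduction occurs every $n^m$ steps. For $m=1$ this is *K-AVG* with $K=n$. For $m=2$ it is *Hier-AVG* with $K_1=S=n$ and $K_2=n^2$.

Fix a learner $i$ at time $t$ and a step $j<t$. Let $\ell(j)$ be the highest level of a reduction involving $i$ at a time in $(j,t]$. It is $0$ if there is none, and $m$ if a global reduction occurred. Let $G_{j,t}$ be the group of $i$ of level $\ell(j)$ at step $j$, meaning all $P_j$ learners when $\ell(j)=m$.

Suppose that quantities $q^i$ are updated by $q^i\leftarrow a_tq^i+f^i_t$, with $a_t$ common to all learners, and then undergo the same reductions as the parameters. Then for $t'<t$,
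$$q^i_t=\Big(\prod_{l=t'}^{t-1}a_l\Big)\operatorname{avg}_{G_{t',t}}q_{t'}+\sum_{j=t'}^{t-1}\Big(\prod_{l=j+1}^{t-1}a_l\Big)\operatorname{avg}_{G_{j,t}}f_j. \tag{3.1}$$
This follows by backward induction, because any two groups are nested or disjoint. A reduction either preserves the average over a group or replaces it by the average over a larger group.

### 3.2 Depth Limits How Rarely the Learners Collapse

By (3.1), the noise of step $j$ survives on learner $i$ with variance proportional to $s_j/|G_{j,t}|$. Define
$$V_{t',t}=\sum_{t'\le j<t}\frac{s_j}{|G_{j,t}|},\qquad v_{t',t}=\sum_{t'\le j<t,\ \ell(j)<m}\frac{s_j}{|G_{j,t}|}.$$
The second sum counts only noise from the current round. When it is small, we say that the learner has *collapsed* onto the global model. A *thread* is a choice of one learner in each round. Along a thread, the quantities at time $t$ refer to the learner chosen at that time.

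**Theorem 3.1 (collapse law).** *For every scheme of depth $m$, every thread, every interval $I=[t_0,t_1)$ and all $0<\alpha\le\beta$,*
$$\mu\{t\in I:\ v_{t_0,t}\notin(\alpha,\beta]\}\ \ge\ \Big(1+\frac{m(\beta+4)}{\alpha}\Big)^{-m}\mu(I).$$
*In the $n$-ary scheme of depth $m$, $v_{0,t}$ is the sum of the last $m$ digits of $t$ in base $n$.*

The proof is in section 5.1. The theorem does not involve the objective. For the range $(\alpha,\beta]=(1/2,mn]$, it says that every scheme of depth $m$ spends a fraction at least of order $n^{-m}$ of its noise outside the range. The $n$-ary scheme spends exactly $n^{-m}$ in each round. So for fixed $m$ and large $n$, one more level gains a factor of order $n$ that no scheduling can recover.

### 3.3 An Objective with One Barrier per Level

Fix $D\ge2$ and set
$$n=(2\cdot10^4D^2)^D,\quad \lambda=\frac{1}{100n^D},\quad \rho=6\sqrt{Dn},\quad R=100Dn^D,\quad R_k=(D-k)R,\quad A_k=\frac{n^{k+1}}4 .$$
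Let $\varphi$ be a smooth nonincreasing function equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Let $h$ be smooth, with $-1\le h'\le0$, $h'=0$ outside $(0,6)$, $h'=-1$ on $[1,5]$, and $h(6)=0$.

Write $w=(x,y,u,z)$ with $x\in\mathbb R$ and $y,u,z\in\mathbb R^d$, and define
$$\chi_k(w)=2\varphi(\|y\|)+A_k\big[\varphi(\|u\|)+1-\varphi(\|z\|/\rho)\big],$$
$$U(w)=\langle x\rangle+\langle z\rangle+\sum_{k=1}^{D-1}h(x-R_k)\,\chi_k(w).$$
The gradient and the Hessian (in operator norm) of $U$ are bounded independently of $d$. Let $\Lambda\ge n^D$ bound both. Finally, put $T=4D\lambda^{-3}$, $\varepsilon=1/(\Lambda(T+2))$, $\eta=\varepsilon R$, and
$$F(w)=\frac14\|y\|^2+\frac\lambda2\|u\|^2+\varepsilon U(w). \tag{3.2}$$
All these constants depend only on $D$. Lemma 1 below shows that $F$ satisfies Assumption 1 and that its only minimizer is $0$.

The function $F$ is a long valley in the direction $x$, sloping toward the origin. Near $x=R_k$, the $k$-th barrier pushes back with force $\varepsilon\chi_k$. This force vanishes when $y$ and $u$ are not too small and $z$ is not too large. The three blocks have different roles.

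- The stiff block $y$ forgets noise quickly. It stays large only if noise is injected at a constant rate, which rules out relying on small steps or large batches.
- The soft block $z$ accumulates noise. It stays small only if the noise is averaged away.
- The block $u$ remembers noise over a round of the $n$-ary scheme, but not over the time needed to cross a barrier. It detects collapse, and a single displacement of the global model cannot keep it large.

A collapse is penalized at barrier $m$ with a weight of order $n^{m+1}$. Theorem 3.1 suggests that depth $m+1$ can afford this penalty and depth $m$ cannot.

### 3.4 Depth Determines the Attainable Loss

**Theorem 3.2 (upper bound).** *Let $1\le m\le D$, $\delta\in(0,1)$ and $\Delta>0$. There are $N$, $P_0$ and $d_0$, depending only on $D,\delta,\Delta$, with the following property. For $d\ge d_0$, run the $n$-ary scheme of depth $m$ on (3.2) with $P\ge P_0$ learners, from any $w_0$ with $\|w_0\|\le\Delta$. With probability at least $1-\delta$, the global parameter $\widetilde w_N$ after $N$ rounds satisfies*
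$$F(\widetilde w_N)-F^*\le (D-m+0.1)\,\eta,$$
*and also $\|\widetilde w_N\|\le\delta$ if $m=D$.*

**Theorem 3.3 (lower bound).** *There are $c>0$ and $d_1$, depending only on $D$, with the following property. Let $d\ge d_1$ and $1\le m<D$, and let $w_0$ satisfy $x_0\ge DR$ and $\|y_0\|,\|u_0\|\le1$. Run any scheme of depth $m$ on (3.2) that never uses more than $e^{cd}$ learners at once. With probability at least $1-e^{-cd}$,*
$$F(w)-F^*\ge(D-m-0.1)\,\eta$$
*for every $w$ in the convex hull of all iterates $w_t^i$ with $t\le e^{cd}$.*

The proofs are in sections 5.2 and 5.3. Together, the theorems show that each additional level lowers the attainable loss by at least $0.8\eta$, until depth $D$ finds the global minimizer. The deeper scheme uses constant hyperparameters and a number of samples independent of $d$. The shallower scheme fails even if it knows $F$, observes all learners, uses unlimited batches and outputs any weighted average of its iterates.

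The separation has to be stated for the loss. Plain SGD already makes the gradient norm small at a dimension-free cost (Ghadimi and Lan, 2013).

### 3.5 Global Averaging Cannot Replace Local Averaging

**Corollary 3.4.** *Let $D=2$, $w_0=(2R,0,0,0)$ and $\delta\in(0,1)$, and let $d$ be large. Hier-AVG with $K_1=S=n$ and $K_2=n^2$ comes within $\delta$ of the minimizer, with probability at least $1-\delta$, using a number of samples independent of $d$. Suppose instead that any one of*
$$K_1=1,\qquad K_1=K_2,\qquad S=1,\qquad S=P$$
*holds. Then for all remaining parameters with $\gamma\le2$ and $P\le e^{cd}$, the excess loss stays at least $0.9\eta$ for $e^{cd}$ steps, with probability at least $1-e^{-cd}$.*

The proof is in section 5.4. More local averaging and less local averaging both destroy the performance. So the monotonicity in Theorem 3.5 of Zhou and Cong (2019) and the sandwich of Wang et al. (2022), which are statements about bounds on the gradient norm, do not carry over to the training loss.

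## 4 Conclusion

The depth of an averaging hierarchy is a resource for optimization apart from its effect on communication cost. On the objectives (3.2), a missing level cannot be replaced by more communication, larger batches or adaptive schedules.

The objectives are built for this purpose, and their constants are far from practical. We do not claim that they explain the observed behavior of neural networks. The lower bound covers Algorithm 1, in which reductions are exact averages and the learners share their step size and batch size. It does not cover momentum, server step sizes, gossip, or regrouping within a round.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

Write $v_t=v_{t_0,t}$. For $\ell<m$, let $S_\ell$ be the current size of the thread's group of level $\ell$. Let $\tau$ be the last time in $[t_0,t]$ at which the thread took part in a reduction of level greater than $\ell$, or $t_0$ if there is none. Put
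$$e_t^\ell=\frac1{S_\ell}\sum_{\tau\le j<t}s_j .$$
The steps in this sum are exactly those of $[t_0,t)$ with $\ell(j)\le\ell$, and they satisfy $|G_{j,t}|=S_{\ell(j)}\le S_\ell$. Hence
$$\max_{\ell<m}e^\ell_t\le v_t\le\sum_{\ell<m}e_t^\ell .$$
Define
$$E=\{t\in I:v_t>\beta\},\qquad C_\ell=\{t\in I: e^k_t\le\alpha/m\text{ for all }\ell\le k<m\}.$$
Then $C_m=I$, and $v_t\le\alpha$ on $C_0$.

Fix $\ell<m$ and cut $I$ into cells at the thread's reductions of level greater than $\ell$. Within a cell, the group sizes are constant, each $e^k$ with $k\ge\ell$ is nondecreasing, and $e^\ell$ starts at $0$. So the part $J$ of the cell lying in $C_{\ell+1}$ is an initial segment of the cell. Since $e^\ell_t\le\beta$ outside $E$ and $s_t\le4$,
$$\mu(J\setminus E)\le\min\{\mu(J),\ \beta S_\ell+4\},\qquad \mu(J\cap C_\ell)\ge\min\{\mu(J),\ \alpha S_\ell/m\}.$$
With $\kappa=1+m(\beta+4)/\alpha$, this gives $\mu(J\setminus E)\le(\kappa-1)\mu(J\cap C_\ell)$. Summing over the cells,
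$$\mu(C_{\ell+1}\cup E)\le\mu(E)+(\kappa-1)\mu(C_\ell)\le\kappa\,\mu(C_\ell\cup E).$$
Iterating over $\ell$ gives $\mu(I)\le\kappa^m\mu(C_0\cup E)$, which is the first claim.

In the $n$-ary scheme, let $t\bmod n^m=\sum_{\ell<m}b_\ell n^\ell$ in base $n$. Exactly $b_\ell n^\ell$ steps have $\ell(j)=\ell$, and each contributes $n^{-\ell}$. Thus $v_{0,t}=\sum_\ell b_\ell$. ∎

### 5.2 Proof of Theorem 3.2

We repeatedly use the inequalities $\varepsilon\Lambda\le\lambda^3/8$ and $0\le\chi_k\le 2+n^D/2\le\Lambda$.

**Lemma 1.** *The Lipschitz constant of $\nabla F$ lies in $[1/2,1]$. For each block $b\in\{y,u,z\}$,*
$$\nabla_bF(w)=\psi_b(w)\,b\quad\text{with}\quad\varepsilon/\langle b\rangle\le\psi_b(w)\le1. \tag{5.1}$$
*The only minimizer is $0$, we have $0\le F^*\le\eta/10$, and*
$$\varepsilon\langle x\rangle\le F(w)\le\|y\|^2+\|u\|^2+\varepsilon\big(\langle x\rangle+\langle z\rangle+4Dn^D\big). \tag{5.2}$$

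*Proof.* The Hessian has norm at most $1/2+\varepsilon\Lambda$, and its $y$ block equals $I/2$ at the origin.

Since $U$ is radial in each block, $\nabla_bU$ is a multiple of $b$. It vanishes at $b=0$ and is $\Lambda$-Lipschitz, so the multiple is at most $\Lambda$ in absolute value. This proves (5.1) for $y$ and $u$. For $z$, use in addition that $h\ge0$ and that each $\chi_k$ is nondecreasing in $\|z\|$.

The barrier terms sum to between $0$ and $6D(2+n^D/2)\le4Dn^D$. This gives (5.2) and $F(0)\le\eta/10$. By (5.1), a minimizer has $y=u=z=0$. On that axis, $F$ equals $\varepsilon\langle x\rangle$ plus a constant for $x\le R$, and $F\ge\eta>F(0)$ for $x\ge R$. ∎

Let $K=n^m$, so that $\varepsilon\Lambda K\le0.01$. Consider one round started at $w=(x,y,u,z)$. Let $w^+$ be its output and $\Phi(w)=\mathbb Ew^+$.

The output is the mean of $P/n^{m-1}$ independent, identically distributed group averages. By (3.1), each is the sum of a fixed vector, a centered Gaussian with second moment at most $4K$, and a term of norm at most $\varepsilon\Lambda K$. Hence
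$$\mathbb E\|w^+-\Phi(w)\|^2\le10K^2/P. \tag{5.3}$$
Put $g(a)=a-\varepsilon a/\langle a\rangle$, an increasing function. Below, $o(1)$ tends to $0$ as $d\to\infty$, uniformly in $w$ and $P$.

**Lemma 2.** *For $b\in\{y,u,z\}$ we have $\|\Phi_b(w)\|\le g(\|b\|)+o(1)$. Also $|\Phi_x(w)-x|\le0.01$. If $\|z\|\le1$, and either $m=D$ or $|x|\ge R_m+7$, then $|\Phi_x(w)|\le g(|x|)+o(1)$.*

*Proof.* By (5.1), each step multiplies a learner's block by a factor in $[0,1]$ and subtracts noise. At the first step, all learners have the same factor, which is at most $1-\varepsilon/\langle b\rangle$. Therefore
$$b^+=a\,b-\sum_{i,t}c_{i,t}\,\xi^{i,b}_t,\qquad 0\le a\le1-\varepsilon/\langle b\rangle,\quad 0\le c_{i,t}\le1/P, \tag{5.4}$$
where the coefficients are random. The law of $b^+$ is invariant under orthogonal maps fixing $b$, so $\Phi_b(w)$ is a multiple of $b$. Projecting (5.4) on the direction of $b$ gives $\|\Phi_b(w)\|\le g(\|b\|)+K/\sqrt d$.

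All learners have the same law. Writing $w_t$ for one of them,
$$\Phi_x(w)=x-\varepsilon\sum_{t=0}^{K-1}\mathbb E\Big[\frac{x_t}{\langle x_t\rangle}+\sum_kh'(x_t-R_k)\chi_k(w_t)\Big]. \tag{5.5}$$
So $|\Phi_x(w)-x|\le\varepsilon\Lambda K$. By (3.1), we also have $|x_t-x|\le1$ with probability $1-o(1)$.

If $|x|<3$, the barrier terms have expected absolute value $o(1)$. Treating them as extra noise in the argument for (5.4) gives the last claim.

Now let $|x|\ge3$. When $|x_t-x|\le1$, the term $x_t/\langle x_t\rangle$ has the sign of $x$ and absolute value at least $3/4$. Moreover, at most one barrier is active, and by hypothesis its index is at most $m-1$. Since $A_{m-1}=K/4$, its term is bounded in absolute value by
$$\bar\chi_t=2\varphi(\|y_t\|)+\frac K4\big[\varphi(\|u_t\|)+1-\varphi(\|z_t\|/\rho)\big].$$
For $W\sim N(0,VI_d/d)$ and any fixed $p\in\mathbb R^d$, Chernoff bounds give
$$\Pr(\|W\|^2>2V)\le e^{-d/7},\qquad\Pr(\|p+W\|^2\le V/2)\le e^{-d/11}. \tag{5.6}$$
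Each of the following conclusions therefore holds with probability $1-o(1)$.

- If $n\nmid t$, the noise of the last step has not been averaged. So $\|y_t\|\ge2/3$.
- If $1\le t<K$, then $v_{0,t}\ge1$ by Theorem 3.1. Up to an error of norm $0.01$, $u_t$ is a fixed vector plus a Gaussian with $V\ge(1-\lambda)^{2K}v_{0,t}\ge0.98$. So $\|u_t\|\ge0.69$.
- For all $t<K$ we have $v_{0,t}\le Dn$. So $\|z_t\|\le1.01+\sqrt{2Dn}\le\rho/3$.

It follows that
$$\sum_{t<K}\mathbb E\bar\chi_t\le\frac{2K}n+\frac K4+o(1)\le\frac K2+o(1).$$
By (5.5), $|\Phi_x(w)|\le|x|-\varepsilon K/4+o(1)\le g(|x|)+o(1)$. ∎

To prove the theorem we may assume $\delta^2\le\varepsilon$. Set
$$N_1=\Big\lceil\frac{8\Delta}{\varepsilon\delta}\Big\rceil,\qquad N=N_1+\Big\lceil\frac{8(\Delta+N_1)}{\varepsilon\delta}\Big\rceil .$$
Take $d_0$ so that the errors in Lemma 2 are at most $\varepsilon\delta/16$. By (5.3) and Chebyshev's inequality, we can take $P_0$ so that, with probability at least $1-\delta$, all $N$ rounds satisfy $\|w^+-\Phi(w)\|\le\varepsilon\delta/16$. We work on this event.

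The map $a\mapsto g(a)+\varepsilon\delta/8$ sends $[0,\delta/2]$ into itself and lowers every $a\ge\delta/2$ by at least $\varepsilon\delta/8$. So from round $N_1$ on, $\|y\|,\|u\|,\|z\|\le\delta/2$. Each round changes $x$ by less than $1$, so $|x|\le\Delta+N_1$ at round $N_1$.

If $m=D$, the same argument gives $|x|\le\delta/2$ at round $N$, and hence $\|\widetilde w_N\|\le\delta$. If $m<D$, then $|x|$ falls by at least $\varepsilon\delta/8$ in each round that starts with $|x|\ge R_m+7$. So $|x|\le R_m+8$ at round $N$. In both cases, (5.2) gives
$$F(\widetilde w_N)\le\varepsilon(R_m+12+4Dn^D)\le(D-m+0.1)\eta .$$
Since $F^*\ge0$, the theorem follows. ∎

### 5.3 Proof of Theorem 3.3

In this section, $N=\lfloor e^{cd}\rfloor$, $r=1/100$, $C=100Dn$ and $\theta=\varepsilon T/2\le1/2$. For a learner at time $t$, let
$$Z_{t',t}=-\sum_{t'\le j<t}\gamma_j\operatorname{avg}_{G_{j,t}}\xi_j ,$$
with superscripts denoting its blocks. We first control this noise uniformly. The rest of the proof is deterministic.

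**Lemma 3.** *If $c$ is small enough and $d$ is large, then with probability at least $1-e^{-cd}$ the following hold for all $t'<t\le N$ and all learners at time $t$.*

*(a) $\|Z^b_{t',t}\|^2\le2V_{t',t}+r$ for $b\in\{y,u\}$.*

*(b) If $V_{t',t}>C$, then $\|\operatorname{avg}_{G_{t',t}}z_{t'}+Z^z_{t',t}\|\ge\sqrt C/2$.*

*(c) If $V_{t',t}\le2(T+2)$, then $|Z^x_{t',t}|\le\theta$.*

*Proof.* The group $G_{j,t}$ may depend on the noise of step $j$ and of later steps. We remove this dependence by a union bound. For $1\le \ell\le m$, let $\tau_\ell\le t$ be the last time of a reduction of level at least $\ell$ involving the learner. These times determine the levels, since $\ell(j)=\max\{\ell:j<\tau_\ell\}$, with $\max\emptyset=0$.

Fix deterministic values of $(t',t,i,\tau_1,\dots,\tau_m)$. There are at most $(N+1)^{D+2}$ choices. Define $G_{j,t}$, $Z$ and $V$ from these values and the tree in use at step $j$. Omit a term if its group does not exist, which never happens for the true values.

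Now $G_{j,t}$, $\gamma_j$ and $B_j$ are known before the noise of step $j$ is drawn. Given the past, the $j$-th term of $Z$ is therefore $N(0,(s_j/|G_{j,t}|)I/d)$. Interpolating the partial sums by Brownian bridges, we can write $Z=W(V)$. Here $W$ is a Brownian motion with covariance $sI/d$ at time $s$, independent of the history up to time $t'$. Note that $V\le4N$.

For (a), Doob's inequality applied to $\exp(d\|W^b(s)\|^2/(4s_*))$ gives
$$\Pr\Big(\sup_{s\le s_*}\|W^b(s)\|^2>2s_*\Big)\le(2/e)^{d/2}.$$
Using this for $s_*=kr/2$ with $1\le k\le800N$, we obtain $\|W^b(s)\|^2\le2s+r$ for all $s\le4N$.

For (b), condition on $p=\operatorname{avg}_{G_{t',t}}z_{t'}$. By (5.6), $\|p+W^z(C)\|^2>C/2$ except with probability $e^{-d/11}$. For $d\ge3$, Brownian motion started at radius $a$ ever reaches radius $a'<a$ with probability $(a'/a)^{d-2}$ (Mörters and Peres, 2010, Chapter 3). So $p+W^z$ later reaches radius $\sqrt C/2$ with probability at most $2^{-(d-2)/2}$.

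For (c), the one-dimensional maximal inequality bounds the failure probability by $2\exp(-\theta^2d/(4T+8))$.

The total failure probability is at most $(N+1)^{D+2}(1600N+5)e^{-c'd}$, where $c'>0$ depends only on $D$. Take $c=c'/(D+5)$. ∎

From now on we work on the event of Lemma 3.

**Lemma 4.** *Let $(b,\nu)$ be $(y,1/2)$ or $(u,\lambda)$. For a learner at time $t\le N$, put*
$$\omega_j=\prod_{l=j+1}^{t-1}(1-\nu\gamma_l),\qquad Q^b_t=\omega_{-1}+\sum_{j=0}^{t-1}\omega_j\frac{s_j}{|G_{j,t}|}.$$
*If $Q_t^b\le r$, then $\|b_t\|\le1/3$. Moreover, $Q^b_t\le\bar Q^b_t\le2/\nu$, where $\bar Q^b_0=1$ and $\bar Q^b_{t+1}=(1-\nu\gamma_t)\bar Q^b_t+s_t$.*

*Proof.* By (3.1), $b_t$ is the sum of three terms. The first is $\omega_{-1}b_0$. The second is a drift of norm at most $\varepsilon\Lambda\sum_j\gamma_j\omega_j\le\varepsilon\Lambda/\nu\le1/12$. The third is the noise
$$-\sum_{j}\omega_j\gamma_j\operatorname{avg}_{G_{j,t}}\xi^b_j=\omega_{-1}Z^b_{0,t}+\sum_{j=0}^{t-1}(\omega_j-\omega_{j-1})Z^b_{j,t}.$$
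The right side is a convex combination. By Jensen's inequality and Lemma 3(a), its squared norm is at most $2\sum_j\omega_js_j/|G_{j,t}|+r$. So $Q_t^b\le r$ implies
$$\|b_t\|\le r+\tfrac1{12}+\sqrt{3r}<\tfrac13.$$
The last claim follows from $|G_{j,t}|\ge1$ and from induction using (2.1). ∎

The next lemma is the main step. It shows that barrier $m$ outweighs the slope of the valley along every thread.

**Lemma 5.** *For every thread and every interval $I=[t_0,t_1)\subseteq[0,N]$ with $\Gamma(I)\le T+2$,*
$$\sum_{t\in I}\gamma_t\,\chi_m(w_t)\ge2\Gamma(I)-2\lambda^{-3}.$$

*Proof.* We first treat $y$. Summing the recursion for $\bar Q^y$ gives $\sum_{t\in I}\gamma_t\bar Q^y_t\le2(4+\mu(I))$. By Markov's inequality and Lemma 4,
$$\sum_{t\in I}\gamma_t\cdot2\varphi(\|y_t\|)\ge2\Gamma(I)-400\big(4+\mu(I)\big). \tag{5.7}$$

Next we treat $z$. Call $t\in I$ *far* if $V_{t_0,t}>C$. The drift of $z$ during $I$ has norm at most $\varepsilon\Lambda(T+2)=1$. By (3.1) and Lemma 3(b), at a far time
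$$\|z_t\|\ge5\sqrt{Dn}-1\ge2\rho/3.$$

To treat $u$, define $H_{t_0}=2/\lambda$ and $H_{t+1}=(1-\lambda\gamma_t)H_t+s_t/P_t$. This sequence dominates the total of three parts of $Q^u_t$: the term $\omega_{-1}$, the steps before $t_0$, and the later steps with $\ell(j)=m$. Hence
$$Q_t^u\le H_t+v_{t_0,t}. \tag{5.8}$$
Let $t_*$ be the last time in $I$ that is not far. Then $\sum_{t_0\le j<t_*}s_j/P_j\le V_{t_0,t_*}\le C$. Summing the recursion for $H$,
$$\sum_{t=t_0}^{t_*}\lambda\gamma_tH_t\le\frac2\lambda+C+4\le\frac3\lambda .$$
With $s_t\le2\gamma_t$, Markov's inequality gives
$$\mu\{t\in I:\ t\text{ is not far and }H_t>r/2\}\le1200\lambda^{-2}. \tag{5.9}$$

Now apply Theorem 3.1 with $(\alpha,\beta]=(r/2,C]$. Since $m\le D-1$, its constant satisfies
$$\kappa=1+200m(100Dn+4)\le2\cdot10^4D^2n.$$
The choice of $n$ then gives $A_m\ge800\kappa^m$.

Consider a time with $v_{t_0,t}\notin(r/2,C]$ that is not in the set (5.9). Either it is far, or $v_{t_0,t}\le r/2$ and $H_t\le r/2$. In the second case, $\|u_t\|\le1/3$ by (5.8) and Lemma 4. In both cases, the bracket in $\chi_m$ is at least $1$. Since $\gamma_t\ge s_t/2$, the bracket contributes at least
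$$\frac{A_m}2\Big(\kappa^{-m}\mu(I)-1200\lambda^{-2}\Big)\ge400\mu(I)-\frac32\lambda^{-3},$$
where we used $A_m\le1/(400\lambda)$. Adding this to (5.7) cancels the terms in $\mu(I)$. Finally, $1600\le\lambda^{-3}/2$. ∎

We can now show that the learners never cross barrier $m$. Cut the first $N$ steps into consecutive windows with $T\le\Gamma(I)\le T+2$, the last one possibly shorter. Suppose that all learners have $x\ge R_m+3$ at the start of a window $I=[t_0,t_1)$. This holds for the first window. We show that all learners have $x\ge R_m+1$ throughout the window, and $x\ge R_m+3$ at its end if it is complete.

Put $\hat x^i_t=x^i_t-Z^x_{t_0,t}$ and $Y^i_{t_0}=R_m+3$. The first array obeys the first rule below, and we define $Y$ by the second:
$$\hat x^i\leftarrow\hat x^i-\gamma_t\,\partial_xF(w^i_t),\qquad Y^i\leftarrow Y^i+\varepsilon\gamma_t\big(\chi_m(w^i_t)-1\big).$$
Both updates are followed by the reductions of the scheme. Since $\varepsilon\Lambda(T+2)=1$, every $Y^i$ stays in $[R_m+2,R_m+4]$.

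We claim that $\hat x^i_t\ge Y^i_t$ for all learners and all $t_0\le t\le t_1$. Suppose this holds at time $t$. By Lemma 3(c), $x^i_t\ge Y^i_t-\theta\ge R_m+1$. There are two cases.

- If $x_t^i\le R_m+5$, then $-\partial_xF=\varepsilon(\chi_m-x/\langle x\rangle)\ge\varepsilon(\chi_m-1)$ at $w_t^i$. So the update preserves the inequality.
- If $x^i_t>R_m+5$, then after the update $\hat x^i\ge R_m+5-\theta-2\varepsilon\Lambda\ge R_m+4\ge Y^i$.

Reductions also preserve the inequality. The claim follows by induction, and with it $x_t^i\ge R_m+1$ throughout the window.

At the end of a complete window, (3.1) gives
$$Y^i_{t_1}=R_m+3+\varepsilon\sum_{j\in I}\gamma_j\operatorname{avg}_{G_{j,t_1}}\big(\chi_m(w_j)-1\big).$$
The level $\ell(j)$ is nonincreasing in $j$, so $I$ splits into at most $m+1\le D$ intervals on which it is constant. On each interval, the sum is an average over threads. Indeed, if $\ell(j)<m$, then $G_{j,t_1}$ is one fixed group, and we pick a uniform member of it. If $\ell(j)=m$, we pick a uniform learner in each round. Applying Lemma 5 on each interval,
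$$Y^i_{t_1}\ge R_m+3+\varepsilon\big(T-2D\lambda^{-3}\big)=R_m+3+\theta .$$
Hence $x^i_{t_1}\ge Y^i_{t_1}-\theta\ge R_m+3$, which completes the induction over windows.

All iterates up to time $N$, and therefore all their convex combinations, have $x\ge R_m+1$. By Lemma 1, every such point satisfies
$$F(w)-F^*\ge\varepsilon R_m-\eta/10=(D-m-0.1)\eta .\qquad∎$$

### 5.4 Proof of Corollary 3.4

The first claim is Theorem 3.2 with $m=D=2$. If $K_1=K_2$ or $S=1$, then *Hier-AVG* is *K-AVG* with period $K_2$. If $S=P$, it is *K-AVG* with period $K_1$. If $K_1=1$, each group acts as a single learner with batch size $SB$, so it is *K-AVG* with $P/S$ learners. All four are schemes of depth one, and Theorem 3.3 applies with $m=1$. ∎

## References

S. M. Azimi-Abarghouyi, M. Bennis, and L. Tassiulas. Hierarchical federated learning for networked AI: From communication saving to architecture-aware design. arXiv:2605.00931, 2026.

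S. M. Azimi-Abarghouyi and C. Fischione. A generalized hierarchical federated learning framework with theoretical guarantees. arXiv:2505.08145, 2025.

G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. In *COLT*, 2020.

T. Castiglia, A. Das, and S. Patterson. Multi-level local SGD: Distributed SGD for heterogeneous hierarchical networks. In *ICLR*, 2021.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In *AISTATS*, 2022.

X. Gu, K. Lyu, L. Huang, and S. Arora. Why (and when) does local SGD generalize better than SGD? In *ICLR*, 2023.

R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: When does SGD escape local minima? In *ICML*, 2018.

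T. Lin, S. U. Stich, K. K. Patel, and M. Jaggi. Don't use large mini-batches, use local SGD. In *ICLR*, 2020.

L. Liu, J. Zhang, S. H. Song, and K. B. Letaief. Client-edge-cloud hierarchical federated learning. In *IEEE ICC*, 2020.

P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu, and S. Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.

S. U. Stich. Local SGD converges fast and communicates little. In *ICLR*, 2019.

J. Wang, S. Wang, R.-R. Chen, and M. Ji. Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD. In *AAAI*, 2022.

B. Woodworth, K. K. Patel, S. U. Stich, Z. Dai, B. Bullins, H. B. McMahan, O. Shamir, and N. Srebro. Is local SGD better than minibatch SGD? In *ICML*, 2020.

F. Zhou and G. Cong. On the convergence properties of a K-step averaging stochastic gradient descent algorithm for nonconvex optimization. In *IJCAI*, 2018.

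F. Zhou and G. Cong. A distributed hierarchical averaging SGD algorithm: Trading local reductions for global reductions. arXiv:1903.05133, 2019.

T. Zhu, F. He, K. Chen, M. Song, and D. Tao. Decentralized SGD and average-direction SAM are asymptotically equivalent. In *ICML*, 2023.
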